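# Local Convergence of Adaptively Regularized Tensor Methods Below the Superlinear Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welzel, Liu, Hauser and Cartis proved that the adaptive regularization method AR$p$ converges with order $p/(q-1)$ near a minimizer at which the objective is uniformly convex of order $q$, provided that $p>q-1$. For $p<q-1$, the known guarantees are sublinear. We remove the relation between $p$ and $q$ for objectives of class $C^q$, without changing the algorithm. Such a minimizer has directional orders $q_1\le\dots\le q_n=q$, and the worst-case behaviour of AR$p$ depends on how many distinct orders exceed $p$. If exactly one does, then AR$p$ with suitable model minimizers converges linearly, however large $q$ is. This covers every degenerate minimizer of Hessian corank one with $q>p$, already for cubic regularization. If two or more do, we prove an improved polynomial rate and show that linear convergence can fail. We also determine a sharp linear factor and show that $C^{q-1}$ smoothness is insufficient.

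## 1. Introduction

At each iteration, the AR$p$ method [2, 3] approximately minimizes the $p$th-order Taylor expansion of the objective $f$ plus a penalty $\sigma_k\|y-x_k\|^{p+1}$. The weight $\sigma_k$ is lowered after an accepted step and raised after a rejected one. This mechanism is usually viewed as a way of estimating a Lipschitz constant. We show that near a degenerate minimizer it can also turn sublinear convergence into linear convergence.

Write $\varepsilon_k=f(x_k)-f(x_*)$ for the gap at a minimizer $x_*$. For functions that are uniformly convex of order $q$ and have a Lipschitz $p$th derivative, Doikov and Nesterov [7] proved that a fixed, sufficiently large weight gives
$$\varepsilon_{k+1}=O\big(\varepsilon_k^{p/(q-1)}\big).$$
Welzel, Liu, Hauser and Cartis [13, Theorem 3.12] extended this to adaptive weights and local uniform convexity. They take the trial point in the component of the model's sublevel set that contains $x_k$, and they require $p>q-1$.

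Outside this range, the best guarantees for AR$p$ that we know of are those of Cartis, Gould and Toint [3, Section 5.3]. These are linear for $p=q-1$. For $p<q-1$ they amount to
$$\varepsilon_k=O(k^{-1/\omega_0}),\qquad \omega_0=\frac{p+1}{p}\Big(\frac1{p+1}-\frac1q\Big).\tag{1.1}$$

The number $q$ describes only the flattest direction of $f$. If $f$ is also of class $C^q$, then in suitable orthonormal coordinates centred at $x_*$ the gap is comparable to $\sum_i|x_i|^{q_i}$, with even integers $q_1\le\dots\le q_n$. We call $(q_1,\dots,q_n)$ the *type* of $x_*$. The smallest valid order of uniform convexity is $q=q_n$. For $p<q$, put
$$q_-=\min\{q_i:q_i>p\},\qquad r=2\lfloor p/2\rfloor+2,\qquad \omega=\frac r{r-1}\Big(\frac1{q_-}-\frac1q\Big).\tag{1.2}$$
Thus $r$ is the smallest even integer above $p$, and $r\le q_-\le q$. With the model minimizers specified in section 2, we obtain the following results.

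1. **If $q_-=q$, then AR$p$ converges linearly**, for all values of its parameters (Theorem 3.9).
2. If moreover $q>p+1$ and the decrease factor $\gamma_1$ is close to one, then all iterations are successful and $\varepsilon_k\le(\sigma_0\gamma_1^k)^{q/(q-p-1)}$. This holds for every local model minimizer in the component of $x_k$, and the factor is sharp (Theorem 3.10 and Example 4.1).
3. **If $q_-<q$, then $\varepsilon_k=O(k^{-1/\omega})$** (Theorem 3.9). Here $\omega\le\omega_0$, with equality only if $q_-=p+1$. Every such type admits a sublinear run. The exponent is attained if, for instance, $q_-=r$ or $q_-$ divides $q$ (Theorem 4.2).

For example, at a minimizer of type $(2,\dots,2,6)$, the theorem of [13] needs $p\ge6$, and (1.1) gives $O(k^{-4})$ for $p=2$. Our result gives linear convergence for $2\le p\le5$.

We also record a short extension in the superlinear range (Theorem 3.4). AR$p$ adapts to an unknown Hölder exponent of the $p$th derivative, and the iterates converge with the corresponding Q-order. For trial points in the component of $x_k$, this answers a question in [13, section 3.2].

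Several other methods are known to benefit from the structure of a degenerate solution. Newton's method converges linearly from certain starlike domains around singular roots [8]. The gradient-regularized Newton method of Doikov, Mishchenko and Nesterov [6] converges linearly under uniform convexity of order four when the third derivative is Lipschitz, while their bounds for higher orders are sublinear. See [12] for related rates under generalized smoothness. Davis, Drusvyatskiy and Jiang [5] and Davis and Drusvyatskiy [4] obtain nearly linear rates for gradient descent with occasional Polyak steps under fourth-order growth. Our analysis uses the anisotropic scaling of convex functions that Schulz [11] introduced in harmonic analysis.

Section 2 states the algorithm and gives a motivating example. Section 3 proves the rates, section 4 examines their sharpness, and section 5 discusses their scope.

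## 2. The AR$p$ algorithm

Let $p\ge2$ and $f\in C^p(\mathbb R^n)$. The Taylor expansion and the model at $x_k$ are
$$t_k(y)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x_k)[y-x_k]^j,\qquad m_k(y)=t_k(y)+\sigma_k\|y-x_k\|^{p+1}.$$
We study the fully adaptive method of [13], which imposes no lower bound on $\sigma_k$.

**Algorithm 2.1 (AR$p$).** Choose $\eta\in(0,1)$, $0<\gamma_1<1<\gamma_2$, $\theta>0$, $\sigma_0>0$ and $x_0$. While $\nabla f(x_k)\ne0$:

1. Find $y_k=x_k+s_k$ such that
$$m_k(y_k)<m_k(x_k),\qquad\|\nabla m_k(y_k)\|\le\theta\|s_k\|^p.\tag{2.1}$$
2. Set $\pi_k=t_k(x_k)-t_k(y_k)$ and $\rho_k=(f(x_k)-f(y_k))/\pi_k$.
3. If $\rho_k\ge\eta$, the iteration is *successful*: set $x_{k+1}=y_k$ and $\sigma_{k+1}=\gamma_1\sigma_k$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma_2\sigma_k$.

In all convergence statements we assume that the algorithm does not terminate. By (2.1), the predicted decrease satisfies
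$$\pi_k>\sigma_k\|s_k\|^{p+1}.\tag{2.2}$$

Following [13], let $\mathcal C_k$ be the connected component of $\{y:m_k(y)\le m_k(x_k)\}$ that contains $x_k$. Since $\sigma_k$ may tend to zero, the accuracy of $y_k$ has to be measured in relative terms. Fix $\xi\in(0,1]$ and $\hat\theta\ge0$. We use either a decrease condition or a stationarity condition:
$$y_k\in\mathcal C_k\quad\text{and}\quad\pi_k\ge\xi\Big(m_k(x_k)-\min_{\mathcal C_k}m_k\Big),\tag{D}$$
$$y_k\in\mathcal C_k\quad\text{and}\quad\|\nabla m_k(y_k)\|\le\hat\theta\sigma_k\|s_k\|^p.\tag{S}$$

The set $\mathcal C_k$ is compact and contains points at which $m_k<m_k(x_k)$. A minimizer of $m_k$ over $\mathcal C_k$ is therefore an interior point, and it satisfies (2.1), (D) and (S). Condition (S) holds for every local minimizer in $\mathcal C_k$.

If $p=2$ and $\nabla^2f(x_k)\succeq0$, the model is convex and $y_k\in\mathcal C_k$ is automatic. In this case (S) implies (D). Indeed, uniform convexity of the cubed norm [9, Section 4.2] gives
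$$m_k(y)\ge m_k(y_k)-\|\nabla m_k(y_k)\|\,\|y-y_k\|+\tfrac12\sigma_k\|y-y_k\|^3\ge m_k(y_k)-\hat\theta^{3/2}\sigma_k\|s_k\|^3,$$
so (D) holds with $\xi=1/(1+\hat\theta^{3/2})$.

### 2.1. Global model minimizers can be too slow

When $p>q-1$, using the global model minimizer can lower the order of convergence, but the rate remains superlinear [13]. Adding a flat variable to [13, Example 2.3] shows that the loss is greater in our setting.

**Example 2.2.** Let $p=3$ and $f(x,z)=3x^4-4x^3+z^q$ with even $q\ge6$. The minimizer $(1,0)$ has type $(2,q)$. Suppose that the iterate is $(1,z_k)$ with $|z_k|$ small, and that the step minimizes the model globally. Its first coordinate $s$ enters the Taylor expansion through $6s^2+8s^3$.

If $s\ne0$, optimality forces $6s^2+8s^3<0$. Then $1+s<1/4$, the objective increases, and the step is rejected. Hence all iterates stay on the line $x=1$.

If $\sigma_k\le2$, the step $(-2,0)$ decreases the model by at least $8$. The objective can decrease by at most $z_k^q$, so the iteration is unsuccessful. By (2.2), every iteration thus satisfies $2\eta|z_{k+1}-z_k|^4\le z_k^q$. It follows that $|z_k|\ge ck^{-4/(q-4)}$ for some $c>0$ and all $k\ge1$. Under (D), Theorem 3.9 gives linear convergence on the same function.

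## 3. Local convergence for minimizers of arbitrary order

We normalize $x_*=0$ and $f(x_*)=0$, so that $\varepsilon_k=f(x_k)$. The letters $c$ and $C$ denote positive constants that are independent of $k$ and of the scale $\varepsilon$ below. They may change from line to line.

**Assumption A.** There are a closed ball $B$ centred at $0$, an integer $q\ge2$ and $\mu>0$ such that, on $B$, the function $f$ is convex, is of class $C^q$, and satisfies $f(x)\ge\mu\|x\|^q$.

This holds for every $C^q$ function that is locally uniformly convex of order $q$, meaning that for some $\mu>0$
$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\mu\|y-x\|^q\tag{3.1}$$
for all $x,y$ near $0$. The following lemma is due to Schulz [11]. We include a proof under our finite smoothness assumption.

**Lemma 3.1.** *Let Assumption A hold. In suitable orthonormal coordinates, there are even integers $2\le q_1\le\dots\le q_n\le q$ and a convex polynomial $P$ with the following properties.*

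1. *$P(u)>0$ for $u\ne0$, and every monomial $u^\alpha$ of $P$ satisfies $\sum_i\alpha_i/q_i=1$.*
2. *With $D_\varepsilon=\operatorname{diag}(\varepsilon^{1/q_i})$, the functions $F_\varepsilon(u)=f(D_\varepsilon u)/\varepsilon$ converge to $P$ as $\varepsilon\downarrow0$. The convergence is uniform on bounded sets, for all derivatives up to order $q_n$.*

*Proof.* Let $W_j=\{v:f(\lambda v)=O(|\lambda|^j)\text{ as }\lambda\to0\}$. These sets are subspaces, because $0\le2f(\lambda(v+w))\le f(2\lambda v)+f(2\lambda w)$ for small $\lambda$. They decrease from $W_2=\mathbb R^n$ to $W_{q+1}=\{0\}$. Say that $v$ has order $j$ if $v\in W_j\setminus W_{j+1}$. Taylor's theorem and the growth bound then give $f(\lambda v)=c_v\lambda^j+o(|\lambda|^j)$ with $c_v\ne0$. As $f\ge0$, the order $j$ is even and $c_v>0$.

Choose an orthonormal basis $e_1,\dots,e_n$ such that each $W_j$ is spanned by the last $\dim W_j$ vectors. Let $q_i$ be the order of $e_i$. By convexity,
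$$0\le F_\varepsilon(u)\le\frac1{n\varepsilon}\sum_if(n\varepsilon^{1/q_i}u_ie_i),$$
so $F_\varepsilon$ stays bounded on bounded sets.

Let $\tilde f(x)=\sum_\alpha f_\alpha x^\alpha$ be the Taylor polynomial of degree $q_n$ at $0$. For $|\alpha|\le q_n$ we have $\partial^\alpha(f-\tilde f)(x)=o(\|x\|^{q_n-|\alpha|})$. Since $\|D_\varepsilon\|=\varepsilon^{1/q_n}$ for $\varepsilon\le1$, the function $(f-\tilde f)(D_\varepsilon u)/\varepsilon$ tends to zero on bounded sets, together with its derivatives up to order $q_n$. The polynomials
$$\tilde f(D_\varepsilon u)/\varepsilon=\sum_\alpha f_\alpha\,\varepsilon^{\sum_i\alpha_i/q_i-1}u^\alpha$$
are therefore bounded on the unit ball, and so are their coefficients. Hence $f_\alpha=0$ whenever $\sum_i\alpha_i/q_i<1$. This proves convergence to a convex, nonnegative polynomial $P$ of the stated form.

The zero set of $P$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so this set is a subspace. It is invariant under $D_2$. If it were nontrivial, it would contain an eigenvector $v$ of $D_2$, that is, a nonzero combination of basis vectors of one order $j$. Such a vector has order $j$, so $P(v)=\lim f(\varepsilon^{1/j}v)/\varepsilon=c_v>0$, a contradiction. ∎

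Taylor expansions of convex functions are only approximately convex. The next lemma describes what remains of convexity along a line.

**Lemma 3.2.** *For each $d\ge2$ there is $A_d\ge1$ with the following property. If $Q(\lambda)=\sum_{j=2}^dc_j\lambda^j$ satisfies $Q''\ge-E$ on $[0,1]$ for some $E\ge0$, then*
$$\min\{Q(1),\,Q'(1)-Q(1)\}\ge A_d^{-1}\sum_{j=2}^d|c_j|-E.$$

*Proof.* The two quantities equal $\int_0^1wQ''$ with $w(\lambda)=1-\lambda$ and $w(\lambda)=\lambda$, respectively. As $Q''\ge|Q''|-2E$, each is at least $\int_0^1w|Q''|-E$. The last integral is a norm of $(c_2,\dots,c_d)$, and all norms on this space are equivalent. ∎

**Lemma 3.3.** *Under Assumption A, $f$ is locally uniformly convex of order $q_n$.*

*Proof.* Put $d=q_n$ and $c_j=\nabla^jf(x)[s]^j/j!$. Every unit vector has order at most $d$. By compactness and continuity, $\sum_{j=2}^d|c_j|\ge c\|s\|^d$ for small $x$ and $s$. On $[0,1]$, the second derivative of $\lambda\mapsto f(x+\lambda s)$ is nonnegative and differs from $Q''$ by at most $E=o(1)\|s\|^d$ as $(x,s)\to0$. Lemma 3.2 gives
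$$f(x+s)-f(x)-\nabla f(x)^Ts\ge Q(1)-E\ge(c/A_d-o(1))\|s\|^d.\qquad∎$$

Whenever Assumption A is in force, we may and do take $q=q_n$.

### 3.1. Convergence when no order exceeds $p$

By Lemma 3.3, this is the situation of [13]. Their argument adapts to Hölder smoothness as follows.

**Theorem 3.4.** *Let (3.1) hold near $0$ for some real $q\ge2$. Let $\nabla^pf$ be Hölder continuous there with exponent $\beta\in(0,1]$, and let $p+\beta>q$. Suppose that $y_k\in\mathcal C_k$ for all $k$ and that $x_0$ is close enough to $0$. Then all iterations are successful, and $\|x_k\|$, $\varepsilon_k$ and $\|\nabla f(x_k)\|$ tend to zero with Q-order $(p+\beta-1)/(q-1)$.*

*Proof.* Put $\nu=p+\beta$ and $\alpha=(\nu-1)/(q-1)>1$. Near $0$, the errors in $t_k(y)$ and $\nabla t_k(y)$ are at most $H\|y-x_k\|^\nu$ and $H\|y-x_k\|^{\nu-1}$ for some $H$. Let $G=H+\theta+(p+1)\sigma_0$, and fix a sufficiently small $\delta\le1$. Suppose that $\sigma_k\le\sigma_0$ and that $\|x_k\|$ is small, depending on $\delta$. On the sphere $\|y-x_k\|=\delta$,
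$$m_k(y)-m_k(x_k)\ge-\|\nabla f(x_k)\|\delta+\mu\delta^q-H\delta^\nu>0.$$
Hence $\|s_k\|<\delta$, and (2.1) gives $\|\nabla f(y_k)\|\le G\|s_k\|^{\nu-1}$. By (3.1),
$$f(x_k)-f(y_k)\ge\mu\|s_k\|^q-G\|s_k\|^\nu\ge\tfrac\mu2\|s_k\|^q.$$
The predicted decrease differs from the actual one by at most $H\|s_k\|^\nu$, so the iteration is successful.

Next, (3.1) gives $f(y_k)+\mu\|y_k\|^q\le\|\nabla f(y_k)\|\,\|y_k\|$. Therefore
$$\|y_k\|\le C\|s_k\|^\alpha,\qquad f(y_k)\le C\|s_k\|^{q\alpha},\qquad\|\nabla f(y_k)\|\le G\|s_k\|^{(q-1)\alpha}.$$
For small $\delta$ we have $\|y_k\|\le\|s_k\|/3$. Thus $\|s_k\|\le\frac32\|x_k\|$ and $\|x_{k+1}\|\le\frac12\|x_k\|$, so the argument applies at every iteration. The three rates follow by inserting, respectively, $\|s_k\|\le\frac32\|x_k\|$, $\mu\|s_k\|^q\le2\varepsilon_k$ and $\mu\|s_k\|^{q-1}\le\|\nabla f(x_k)\|$. The last inequality comes from (3.1) and $f(y_k)\le f(x_k)$. ∎

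### 3.2. The rescaled subproblem

For the rest of section 3, let Assumption A hold with $p<q$, and recall (1.2). The polynomial $P$ is convex and positive away from $0$, so it is coercive. Fix $R\ge1$ with $P\ge3$ on the sphere of radius $R$. By Lemma 3.1 and convexity, for small $\varepsilon$,
$$D_\varepsilon u\in B\ \text{ and }\ F_\varepsilon(u)<2\quad\Longrightarrow\quad\|u\|<R.\tag{3.2}$$

Let $\Pi$ be the projection onto the coordinates with $q_i>p$. For a given base point $u$, write
$$c_j(v)=\frac1{j!}\nabla^jF_\varepsilon(u)[v]^j,\qquad T(v)=\sum_{j=1}^pc_j(v),\qquad b(v)=\sum_{j=2}^p|c_j(v)|.$$

After rescaling, the regularization becomes negligible in the directions of $\ker\Pi$. The key estimate says that it is not needed there: the Taylor error in these directions is absorbed by the lower-order terms.

**Lemma 3.5.** *For every $\zeta\in(0,1)$ there is $\Lambda\ge1$ such that, for all small $\varepsilon$, all $\|u\|\le R$ and all $\|v\|\le2R$,*
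$$\max_{0\le\lambda\le1}\big|\nabla^{p+1}F_\varepsilon(u+\lambda v)[v]^{p+1}\big|\le\zeta b(v)+\Lambda\|\Pi v\|^r,\tag{3.3}$$
$$\|v\|^{p+1}\le\Lambda\big(b(v)+\|\Pi v\|^{p+1}\big).\tag{3.4}$$

*Proof.* Every monomial of $P$ has total degree at most $p$ in the variables with $q_i\le p$. For a unit vector $w\in\ker\Pi$, the polynomial $\lambda\mapsto P(u+\lambda w)$ thus has degree at most $p$. It is not affine, because $P$ is coercive.

By compactness and Lemma 3.1, there are $c,\delta>0$ such that, for small $\varepsilon$, every unit vector $w$ with $\|\Pi w\|\le\delta$ satisfies
$$b(w)\ge c\quad(\|u\|\le R),\qquad\big|\nabla^{p+1}F_\varepsilon(u')[w]^{p+1}\big|\le\zeta c(2R)^{-p}\quad(\|u'\|\le3R).$$
If $\ker\Pi=\{0\}$, this holds vacuously with $\delta=1/2$. For $\|\Pi v\|\le\delta\|v\|$ we obtain $b(v)\ge c(2R)^{-p}\|v\|^{p+1}$, and both claims follow.

Now let $\|v\|<\|\Pi v\|/\delta$. Then (3.4) is immediate. So is (3.3) for odd $p$, since $r=p+1$ and the derivatives of $F_\varepsilon$ are uniformly bounded on bounded sets.

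For even $p$ we have $r=p+2\le q$. The left-hand side of (3.3) is at most $(p+1)!\,|c_{p+1}(v)|+C\|v\|^r$. Put $K=(p+1)!/\zeta$. For small $\varepsilon$, the function $F_\varepsilon$ is convex on the ball of radius $(2K+1)R$, so
$$0\le F_\varepsilon(u\pm Kv)-F_\varepsilon(u)\mp Kc_1(v)\le K^pb(v)\pm K^{p+1}c_{p+1}(v)+C\|v\|^r.$$
Hence $|c_{p+1}(v)|\le b(v)/K+C\|v\|^r$, which proves (3.3). ∎

The last step extends Nesterov's bound on the third derivative of a convex function [10], which also underlies [6].

We now fix the constants. Let $A=A_p$, and let $\bar b\ge1$ bound $b(v)$ for all small $\varepsilon$, $\|u\|\le R$ and $\|v\|\le2R$. Apply Lemma 3.5 with
$$\zeta=\min\Big\{\frac{\xi(1-\eta)}{16A^2},\ \frac{1-\eta}{2A(2+\hat\theta)},\ \frac1{2\bar b}\Big\},\qquad\text{and put}\quad\bar\tau=\frac{2R\Lambda}{\eta\zeta}>\frac1\eta.$$

In the next three lemmas, $x_k\in B$ and $\varepsilon=\varepsilon_k\le1$ is small enough for all the estimates above. The base point is $u=D_\varepsilon^{-1}x_k$, so that $F_\varepsilon(u)=1$ and $\|u\|<R$. Define
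$$a=1-\frac{p+1}{q_-}\ge0,\qquad\tau_k=\frac{\sigma_k}{\varepsilon_k^a},\qquad\kappa_k=\varepsilon_k^{1/q_--1/q},\qquad N(v)=\varepsilon^{-1/q_-}\|D_\varepsilon v\|.$$
Then $\|\Pi v\|\le N(v)\le\|v\|/\kappa_k$. With $M_\tau(v)=T(v)+\tau N(v)^{p+1}$, we have
$$m_k(x_k+D_\varepsilon v)-m_k(x_k)=\varepsilon_kM_{\tau_k}(v).$$
The rescaled trial step and the best relative model decrease are
$$v_k=D_\varepsilon^{-1}s_k,\qquad\Delta_k=\frac{m_k(x_k)-\min_{\mathcal C_k}m_k}{\varepsilon_k}.$$
Finally, put $S(v)=b(v)+\tau_kN(v)^{p+1}$, and call $v$ *safe* if
$$\|v\|\le2R,\qquad M_{\tau_k}(v)\le0,\qquad\Lambda\|\Pi v\|^r\le\zeta\tau_kN(v)^{p+1}.$$

**Lemma 3.6.** *Every safe $v$ satisfies $\|u+v\|<R$, hence $\|v\|<2R$, and*
$$|F_\varepsilon(u+v)-1-T(v)|\le\zeta S(v),\tag{3.5}$$
$$S(v)\le2A\big(\nabla T(v)^Tv-T(v)+\tau_kN(v)^{p+1}\big).\tag{3.6}$$
*Moreover, for every $\gamma\ge1$, the minimum of $M_{\gamma\tau_k}$ on the component of $\{M_{\gamma\tau_k}\le0\}$ containing $0$ is at most $-S(v)/(16A^2\gamma)$.*

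*Proof.* The remainder $\phi(\lambda)=F_\varepsilon(u+\lambda v)-1-T(\lambda v)$ vanishes at $0$ together with its first $p$ derivatives. By (3.3), $|\phi^{(p+1)}|\le\zeta S(v)$ on $[0,1]$. The same bound therefore holds for $|\phi|$ and $|\phi''|$. This gives (3.5). It also gives
$$F_\varepsilon(u+v)-1\le-\tau_kN(v)^{p+1}+\zeta S(v)\le\zeta b(v)\le\tfrac12,$$
so $\|u+v\|<R$ by (3.2).

Let $Q(\lambda)=T(\lambda v)-\lambda c_1(v)$. Convexity of $F_\varepsilon$ implies $Q''\ge-\zeta S(v)$ on $[0,1]$. By Lemma 3.2,
$$\min\{Q(1),Q'(1)-Q(1)\}+\tau_kN(v)^{p+1}\ge\Big(\frac1A-\zeta\Big)S(v)\ge\frac{S(v)}{2A}.$$
The bound for $Q'(1)-Q(1)$ is (3.6). The bound for $Q(1)$, together with $M_{\tau_k}(v)\le0$, gives $c_1(v)\le-S(v)/(2A)$. For $0\le\lambda\le1/(4A\gamma)$ we conclude that
$$M_{\gamma\tau_k}(\lambda v)\le\lambda c_1(v)+\gamma\lambda^2S(v)\le-\frac{\lambda S(v)}{4A}.$$
This segment lies in the component of $0$, and its endpoint has the required value. ∎

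**Lemma 3.7.** *Let $y_k$ satisfy (D) or (S). If $v_k$ is safe, then iteration $k$ is successful, $y_k\in B$, and $\pi_k/\varepsilon_k\ge\zeta S(v_k)$. If $\tau_k\ge\bar\tau$, then $v_k$ is safe.*

*Proof.* Let $v_k$ be safe and put $\pi=\pi_k/\varepsilon_k=-T(v_k)$. Under (D), Lemma 3.6 with $\gamma=1$ gives
$$S(v_k)\le16A^2\Delta_k\le16A^2\pi/\xi.$$
Under (S), we have
$$\nabla T(v_k)^Tv_k\le\nabla M_{\tau_k}(v_k)^Tv_k\le\hat\theta\tau_kN(v_k)^{p+1}.$$
Since $\tau_kN(v_k)^{p+1}\le\pi$ by (2.2), inequality (3.6) gives $S(v_k)\le2A(2+\hat\theta)\pi$.

In either case $\zeta S(v_k)\le(1-\eta)\pi$, and (3.5) implies $\rho_k\ge\eta$. Also $y_k=D_\varepsilon(u+v_k)\in B$, because $\|u+v_k\|<R$.

If $\tau_k\ge\bar\tau$, then every $v$ with $\|v\|\le2R$ and $M_{\tau_k}(v)\le0$ is safe, since $\|\Pi v\|^r\le2R\,N(v)^{p+1}$. By Lemma 3.6, the set $\{M_{\tau_k}\le0\}$ misses the sphere $\|v\|=2R$. Its component containing $0$ therefore consists of safe vectors, and it contains $v_k$. ∎

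Thus a weight of order $\varepsilon_k^a$ guarantees success. The next lemma bounds the available decrease. For even $p$, it shows that a rejection itself certifies a decrease.

**Lemma 3.8.** *We have*
$$\Delta_k\ge c\min\big\{1,\ \kappa_k^{(p+1)/p}\tau_k^{-1/p}\big\}.\tag{3.7}$$
*If $p$ is even, $y_k$ satisfies (D), and iteration $k$ is unsuccessful, then also*
$$\Delta_{k+1}\ge c\,\tau_{k+1}^{p+2}.\tag{3.8}$$

*Proof.* Convexity gives $\nabla F_\varepsilon(u)^Tu\ge F_\varepsilon(u)=1$. For $\lambda\in[0,1]$, it follows that
$$M_{\tau_k}(-\lambda u)\le-\lambda+\bar b\lambda^2+\tau_k(\lambda R/\kappa_k)^{p+1}.$$
The right-hand side is at most $-\lambda/2$ as long as $\lambda\le1/(4\bar b)$ and $4\tau_k\lambda^p\le(\kappa_k/R)^{p+1}$. This proves (3.7).

For (3.8), consider the open set $U=\{v:\|v\|<2R,\ N(v)<\zeta\tau_k/\Lambda\}$. Since $r=p+2$, every $v\in\overline U$ with $M_{\tau_k}(v)\le0$ is safe. The rejected step $v_k$ is not safe, so $v_k\notin U$. The component containing $0$ and $v_k$ must therefore meet $\partial U$ at a safe vector $w$.

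Lemma 3.6 excludes $\|w\|=2R$. Hence $N(w)=\zeta\tau_k/\Lambda$, and $S(w)\ge c\tau_k^{p+2}$. The next iteration has the same base point and $\tau_{k+1}=\gamma_2\tau_k$. Lemma 3.6 with $\gamma=\gamma_2$ completes the proof. ∎

### 3.3. Convergence when some orders exceed $p$

We can now prove the main result. As in [13, Theorems 3.5 and 3.6], it assumes that the iterates stay in $B$. For $x_0$ near $0$, this is automatic if $f$ is convex on $\mathbb R^n$, or more generally if $\inf_{x\notin B}f(x)>0$.

**Theorem 3.9.** *Let Assumption A hold and $2\le p<q$. Suppose that every $y_k$ satisfies (D), that all iterates stay in $B$, and that $x_0$ is close enough to $0$.*

1. *If $q_-=q$, then $\varepsilon_k$, $\|x_k\|$ and $\|\nabla f(x_k)\|$ converge to zero R-linearly.*
2. *If $q_-<q$, then $\varepsilon_k=O(k^{-1/\omega})$, with $\omega$ as in (1.2).*

*Proof.* The gaps do not increase, so the preceding lemmas apply at every iteration. We use a potential that measures excess regularization. Put
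$$e=\frac{r-p-1}{r-1},\qquad g=\log\frac1{\gamma_1},\qquad d_k=\frac{\Delta_k}{\varepsilon_k^\omega},\qquad\Phi_k=\max\Big\{0,\ \log\frac{\tau_k}{\gamma_2\bar\tau\kappa_k^e}\Big\}.$$
Note that $\varepsilon_k^\omega=\kappa_k^{r/(r-1)}$, and that $\tau_k/\kappa_k^e=\sigma_k/\varepsilon_k^{a'}$ with $a'=a+e(1/q_--1/q)\ge0$.

If $\Phi_k\le g$, then $\tau_k\le C\kappa_k^e$. For both parities of $p$ we have $(p+1-e)/p=r/(r-1)$, so (3.7) gives $d_k\ge c$. Consequently, at every iteration,
$$\max\{0,\Phi_k-g\}\le\Phi_k-g+Cd_k.\tag{3.9}$$

Next, suppose that iteration $k-1$ is unsuccessful. We claim that
$$\Phi_k\le Cd_k.\tag{3.10}$$
For odd $p$ we have $e=0$, and Lemma 3.7 gives $\tau_k<\gamma_2\bar\tau$, so $\Phi_k=0$. For even $p$, (3.8) gives $d_k\ge c(\tau_k/\kappa_k^e)^{p+2}\ge c\Phi_k$.

Fix $K$, and let $k_1<\dots<k_I$ be the successful iterations before $K$. For $i<I$,
$$\Phi_{k_{i+1}}\le\max\{0,\Phi_{k_i}-g\}+a'\log\frac{\varepsilon_{k_i}}{\varepsilon_{k_{i+1}}}+Cd_{k_{i+1}}.$$
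This follows from the update of $\sigma_k$ if $k_{i+1}=k_i+1$, and from (3.10) otherwise. Insert (3.9) and sum over $i$. For $I\ge1$ we get
$$(I-1)g\le\Phi_{k_1}+a'\log\frac{\varepsilon_0}{\varepsilon_K}+C\sum_{i=1}^Id_{k_i}.\tag{3.11}$$

At a successful iteration, (D) gives $\varepsilon_k-\varepsilon_{k+1}\ge\eta\xi\varepsilon_k\Delta_k$. Hence
$$\eta\xi d_k\le\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^{1+\omega}}\le\int_{\varepsilon_{k+1}}^{\varepsilon_k}\frac{dt}{t^{1+\omega}}.$$
Let $J_K=\int_{\varepsilon_K}^{\varepsilon_0}t^{-1-\omega}\,dt$. Since $\varepsilon_0\le1$, we have $\log(\varepsilon_0/\varepsilon_K)\le J_K$. Thus (3.11) yields $I\le C(1+J_K)$, where $C$ may now depend on $x_0$ and $\sigma_0$.

The unsuccessful iterations are counted in the usual way [2]. By Lemma 3.7,
$$\sigma_0\gamma_1^I\gamma_2^{K-I}=\sigma_K\le\sigma_{\max}:=\max\{\sigma_0,\gamma_2\bar\tau\}.\tag{3.12}$$
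Therefore $K\le C(1+I)\le C(1+J_K)$.

If $\omega=0$, this says that $\varepsilon_K\le C\exp(-cK)$. If $\omega>0$, it says that $K\le C\varepsilon_K^{-\omega}$. Finally, (3.2) and Lemma 3.1 give $\|x_k\|\le R\varepsilon_k^{1/q}$ and $\|\nabla f(x_k)\|\le C\varepsilon_k^{1-1/q_1}$, which proves the remaining claims. ∎

The condition $q_-=q$ holds for every $p<q$ if $\nabla^2f(x_*)$ has corank one, since the type is then $(2,\dots,2,q)$. It also holds for every type with $p<q\le p+2$. In particular, AR2 converges linearly at every minimizer satisfying Assumption A with $q=4$.

If the weight is lowered gently, we recover the other conclusion of [13, Theorem 3.12], that every iteration is successful. Any local minimizer in $\mathcal C_k$ that decreases the model may then be used, and the iterates cannot escape.

**Theorem 3.10.** *Let Assumption A hold with $q_-=q>p+1$, and let every $y_k$ satisfy (D) or (S). There is $\bar\gamma<1$, depending only on $f,p,\eta,\xi,\hat\theta$, with the following property. If $\gamma_1\in[\bar\gamma,1)$ and $x_0$ is close enough to $0$, depending on $\sigma_0$, then all iterations are successful, all iterates stay in $B$, and*
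$$\varepsilon_k\le(\sigma_0\gamma_1^k)^{q/(q-p-1)}\qquad\text{for all }k.$$

*Proof.* Here $\kappa_k=1$ and $a=(q-p-1)/q>0$. We first show that there is $\chi\in(0,1)$ such that
$$\bar\tau\le\tau_k\le2\bar\tau\quad\Longrightarrow\quad\varepsilon_{k+1}\le\chi\varepsilon_k.\tag{3.13}$$
By Lemma 3.7, $v_k$ is safe and the iteration is successful. It therefore suffices to prove $\pi_k/\varepsilon_k\ge c$. Under (D), this follows from (3.7).

Under (S), we have
$$|\nabla M_{\tau_k}(v_k)^Tu|\le\hat\theta\tau_kN(v_k)^pN(u)\le C\|v_k\|^p,\qquad\nabla M_{\tau_k}(0)^Tu\ge1.$$
On the ball of radius $2R$, the map $\nabla M_{\tau_k}$ has a Lipschitz constant independent of $k$, because $\tau_k\le2\bar\tau$ and $\|\varepsilon^{-1/q}D_\varepsilon\|\le1$. It follows that $\|v_k\|\ge c$. Then $S(v_k)\ge c$ by (3.4), and $\pi_k/\varepsilon_k\ge c$ by Lemma 3.7. This proves (3.13).

Set $\bar\gamma=\max\{1/2,\chi^a\}$, and take $x_0$ so close to $0$ that $\tau_0\ge\bar\tau$. If $x_k\in B$ and $\tau_k\ge\bar\tau$, then the iteration is successful, $x_{k+1}\in B$, and
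$$\tau_{k+1}=\gamma_1\tau_k(\varepsilon_k/\varepsilon_{k+1})^a.$$
For $\tau_k>2\bar\tau$, this is at least $\bar\tau$. For $\tau_k\le2\bar\tau$, it is at least $\tau_k$ by (3.13). By induction, $\sigma_0\gamma_1^k/\varepsilon_k^a=\tau_k\ge\bar\tau\ge1$ for all $k$. ∎

## 4. Sharpness of the rates and assumptions

### 4.1. The linear factor

**Example 4.1.** Let $f(x)=\sum_ix_i^{q_i}$ with $q=q_n>p+1$, and let $y_k$ minimize $m_k$ over $\mathcal C_k$. At $x_k=z_ke_n$, the first $n-1$ coordinates of a step enter $t_k$ only through even powers with positive coefficients. Shrinking them to zero strictly decreases the model, so all iterates stay on the last axis.

Put $w_k=\sigma_0\gamma_1^k/|z_k|^{q-p-1}$. From $\sigma_k\ge\sigma_0\gamma_1^k$ and (2.2), we get
$$|z_{k+1}/z_k-1|\le(\eta w_k)^{-1/(p+1)}.$$
If $w_k\to\infty$, then $z_{k+1}/z_k\to1$, and so $w_{k+1}/w_k\to\gamma_1<1$, a contradiction. Hence no infinite run of this kind has $\varepsilon_k=o(\gamma_1^{kq/(q-p-1)})$. In the setting of Theorem 3.10, $w_k=\tau_k>1/\eta$, so the run is infinite. The factor in that theorem is therefore sharp, and linear convergence in Theorem 3.9 cannot be replaced by superlinear convergence.

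### 4.2. Two distinct orders above $p$

When $q_-<q$, a single weight has to serve two length scales. An arbitrarily small relative error in the subproblem can then prevent linear convergence.

**Theorem 4.2.** *Let $(q_1,\dots,q_n)$ be any type with $p<q_-<q$. Let $d$ be an even integer with $p<d\le q_-$ such that $\ell=q(1-d/q_-)$ is an even integer, and put*
$$\omega_d=\frac d{d-1}\Big(\frac1{q_-}-\frac1q\Big).$$
*There is a convex polynomial of this type with the following property. For all parameters of Algorithm 2.1 and every $\hat\theta>0$, there are runs, starting arbitrarily close to the minimizer, that satisfy (S) and (D) with $\xi=1$ and have $\varepsilon_k\ge ck^{-1/\omega_d}$ for all $k\ge1$.*

The choice $d=q_-$ is always allowed. The choice $d=r$ gives $\omega_d=\omega$, and it is allowed whenever $q_-=r$ or $q_-$ divides $q$.

*Proof.* Choose $j$ with $q_j=q_-$, write $w=x_j$ and $z=x_n$, and define
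$$f(x)=\sum_ix_i^{q_i}+q^{-4}w^dz^\ell.$$
The weighted arithmetic–geometric mean inequality gives $w^dz^\ell\le w^{q_-}+z^q$, so $f$ has the prescribed orders. Convexity is clear if $\ell=0$. Otherwise $f_{ww},f_{zz}\ge0$, and
$$f_{ww}f_{zz}\ge q^{-4}w^{d-2}z^{\ell-2}(w^{q_-}+z^q)\ge q^{-4}w^{2d-2}z^{2\ell-2}\ge f_{wz}^2.$$

Suppose that $x_k=ze_n$ with $z\ne0$ small. Since $d>p$, the expansion $t_k$ does not depend on the $j$th coordinate. As in Example 4.1, a minimizer of $m_k$ over $\mathcal C_k$ has the form $\bar y=(z+s)e_n$.

Projection onto the last axis does not increase $m_k$, and it maps $\mathcal C_k$ onto an interval. So the segment $[x_k,\bar y]$ lies in $\mathcal C_k$. On $[0,1]$, the polynomial $\lambda\mapsto m_k(x_k+\lambda se_n)$ thus takes values between $m_k(\bar y)$ and $m_k(x_k)$. Equivalence of norms bounds its leading coefficient:
$$\sigma_k|s|^{p+1}\le C_p\big(m_k(x_k)-m_k(\bar y)\big).\tag{4.1}$$

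Let $\tilde y=\bar y+\delta|s|e_j$ with $0<\delta\le1$. Moving from $\bar y$ to $\tilde y$ changes neither $t_k$ nor $\nabla t_k$. It raises the model monotonically, by at most $C_p'\delta\sigma_k|s|^{p+1}$, and
$$\|\nabla m_k(\tilde y)\|\le C_p'\delta\sigma_k|s|^p.$$
Here $C_p$ and $C_p'$ depend only on $p$. For small $\delta$, (4.1) shows that $\tilde y\in\mathcal C_k$ and $m_k(\tilde y)<m_k(x_k)$. The points $\tilde y$ and $\bar y$ have the same predicted decrease, so both satisfy (D) with $\xi=1$.

The bound $\sigma_{\max}$ in (3.12) does not depend on $\delta$. We may therefore fix $\delta$ so small that also $C_p'\delta\le\min\{\hat\theta,\theta/\sigma_{\max}\}$. Then $\tilde y$ satisfies (2.1) and (S) as well.

Take $y_k=\tilde y$ if $f(\tilde y)\ge f(x_k)$, in which case the step is rejected. Take $y_k=\bar y$ otherwise. All iterates then have the form $z_ke_n$, and they move only if
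$$(z+s)^q+(\delta s)^{q_-}+q^{-4}(\delta s)^d(z+s)^\ell<z^q.$$
The second term forces $|s|\le|z|^{q/q_-}/\delta\le|z|/2$, provided $|z_0|$ is small. The third term then gives
$$c|s|^d|z|^\ell\le z^q-(z+s)^q\le q|z|^{q-1}|s|.$$
Hence $|s|\le C|z|^{(q-1-\ell)/(d-1)}=C|z|^{1+q\omega_d}$. So $z_k$ never vanishes, and $|z_k|^{-q\omega_d}=\varepsilon_k^{-\omega_d}$ grows by at most a constant per iteration. ∎

### 4.3. Smoothness

The algorithm evaluates only $p$ derivatives, whereas Assumption A asks for $q$. One derivative fewer is not enough, even in one dimension and with exact minimizers.

**Example 4.3.** Let $q\ge p+2$ be even. We construct a uniformly convex $f\in C^{q-1}(\mathbb R)$ of order $q$ on which AR$p$ generates $x_k=k^{-4q}$ and $\sigma_k=\gamma_1^k$. The run is indexed from a large $k_0$.

Put
$$h_k=x_k-x_{k+1}\sim4qx_k/k,\qquad a_k=x_k^{q-1}/k^2,\qquad G_k=a_k+2\sum_{i>k}a_i=o(x_k^{q-1}).$$
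Let $T_k(s)$ be the Taylor polynomial of degree $p-1$ of $(x_k+s)^{q-1}$. Define $H_k$ by
$$H_kh_k=T_k(-h_k)+G_k-(p+1)\gamma_1^kh_k^p=(1+o(1))x_k^{q-1},$$
and put $\ell_k=a_k/H_k\sim h_k/k^2$.

Choose a smooth nondecreasing function $\psi$ that equals $0$ for $t\le-1$, equals $1+t$ near $0$, and equals $2$ for $t\ge1$. Set $f(0)=0$ and
$$f'(x)=x^{q-1}+\sum_{k\ge k_0}a_k\,\psi\Big(\frac{x-x_k}{\ell_k}\Big).$$
The sum is continuous and nondecreasing, so $f$ is $x^q/q$ plus a convex function. For large $k_0$, the intervals $[x_k-\ell_k,x_k+\ell_k]$ are disjoint and lie in $(0,\infty)$. On the $k$th interval, the $i$th derivative of the sum is $O(x_k^{q-1-i}k^{3i})$, which tends to zero for $1\le i\le q-2$. Thus $f\in C^{q-1}$, and in particular $f^{(p)}$ is locally Lipschitz.

The model satisfies
$$m_k'(x_k+s)=T_k(s)+G_k+H_ks+(p+1)\gamma_1^k|s|^{p-1}s,$$
which vanishes at $s=-h_k$. For $|s|\le x_k$ we have $T_k'(s)=O(x_k^{q-2})=o(H_k)$, so $m_k''\ge H_k/2$ there. Also $m_k(x_k\pm x_k)-m_k(x_k)\ge-2x_k^q+H_kx_k^2/4>0$. Hence $x_{k+1}$ is the unique minimizer of $m_k$ over $\mathcal C_k$.

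The predicted decrease is $(\frac12+o(1))h_kx_k^{q-1}$, and the actual decrease is at least $h_kx_{k+1}^{q-1}$. For large $k_0$, every iteration is therefore successful, and the convergence is sublinear.

## 5. Discussion and Conclusion

The analyses in [3, 7, 13] compare $p$ with the single order $q$. For smooth objectives, this comparison decides whether superlinear convergence is guaranteed. Linear convergence needs only that $p$ reach the *second largest distinct* order of the type, and it needs no condition on $p$ if all orders are equal. By Theorems 3.9 and 4.2, this describes exactly the types with $q>p$ for which (D) guarantees a linear rate.

The improvement over (1.1) has three sources, and each is needed for the linear rate:

- The weight must be allowed to vanish. With a floor $\sigma_{\min}>0$ as in [3], inequality (2.2) forces $x_{k+1}/x_k\to1$ on $f(x)=x^q$ with $q>p+1$.
- Distant model minimizers must be avoided (Example 2.2).
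- The objective must be smooth enough (Example 4.3).

Our constants depend on $f$ through compactness arguments. There is thus no conflict with the polynomial oracle lower bounds of Bai and Bullins [1], which concern finitely smooth function classes in high dimension.

Some questions remain. For $p\ge3$, neither membership in $\mathcal C_k$ nor condition (D) is easy to certify, although for $p=2$ the residual test in (S) suffices. The slow runs in Theorem 4.2 use inexact minimizers, as does the sharpness example in [13], and we have not determined the worst case for exact ones when $q_-<q$. Finally, if $q(1-r/q_-)$ is not an even integer, our upper and lower polynomial exponents do not coincide.

## References

[1] C. S. Bai and B. Bullins, *Tight lower bounds under asymmetric high-order Hölder smoothness and uniform convexity*, arXiv:2409.10773, 2024.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

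[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[4] D. Davis and D. Drusvyatskiy, *A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity*, arXiv:2604.13393, 2026.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[6] N. Doikov, K. Mishchenko, and Yu. Nesterov, *Super-universal regularized Newton method*, SIAM J. Optim., 34 (2024), pp. 27–56.

[7] N. Doikov and Yu. Nesterov, *Local convergence of tensor methods*, Math. Program., 193 (2022), pp. 315–336.

[8] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[9] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

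[10] Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Math. Program., 186 (2021), pp. 157–183.

[11] H. Schulz, *Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms*, Indiana Univ. Math. J., 40 (1991), pp. 1267–1275.

[12] A. Semenov, M. Jaggi, and N. Doikov, *Gradient-normalized smoothness for optimization with approximate Hessians*, arXiv:2506.13710, 2025.

[13] K. Welzel, Y. Liu, R. A. Hauser, and C. Cartis, *Local convergence of adaptively regularized tensor methods*, arXiv:2510.25643, 2025.
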